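# Passive Safety Filters for Sampled-Data Mechanical Systems: Sharp Limits and Application to Robotic Grasping

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters run digitally, and robots that touch their surroundings are expected to be passive. This paper determines the cost of having both safety and passivity for all time. The plant is a fully actuated mechanical system with bounded inputs, a compact position constraint, and bounded external forces that may act in every direction. The controller is any causal law with any finite energy reserve. Its reaction time $\tau$ is the sampling period $T$ plus a delay of a fixed number of periods.

Without friction, no such controller is both safe and passive. Suppose instead that there is viscous friction $D\succ0$, that the constraint boundary is smooth, and that the actuators can overpower the external force. Then, as $T\to0$, the critical margin is $\frac{\tau}{2}\rho\,\nu^TD^{-1}\nu$, where $\nu$ is the boundary normal and $\rho$ is the largest external force along it. An explicit zero-order-hold filter attains any larger multiple of this margin, and no controller attains a smaller multiple. Under the same boundary and actuator conditions, friction of size $|v|^\alpha$ with $0<\alpha\le1$ gives a least margin of order $T^{2-\alpha}$. Finally, for rolling grasps with frictionless joints, under a bracket condition and a non-caging condition, no zero-order-hold controller is both safe and passive.

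## I. Introduction

A robot in contact with a person or an object must respect its workspace. It should also be passive, meaning that its surroundings can draw only a bounded amount of energy from it. In continuous time a steep potential wall meets both needs. A digital controller reacts late, so the same wall generates energy, and a steeper wall generates more.

Control barrier functions enforce constraints by correcting a nominal controller [2]. Shaw Cortez, Oetomo, Manzie and Choong [1] developed them for sampled-data mechanical systems and applied them to grasping. They noted that the correction disturbs a passive nominal controller, and they left the passivity of their filter open. Later work reduced the sampling margins without requiring passivity [3], [4]. Other work connected barriers with energy and passivity [5]–[8], but did not determine what sampling makes impossible.

The closest quantitative results come from haptics. Colgate and Schenkel [9] characterized passive linear sampled controllers for a mass with viscous friction $b$. In particular, a sampled spring is passive only if its stiffness is at most $2b/T$. Extensions treat classes of nonlinear environments [10], quantization, Coulomb friction and delay [11], [12]. These results concern given controller structures, and they do not guarantee a position constraint under time-varying forces. Passivity observers and energy tanks [13]–[15] escape the linear condition by changing the input when the energy budget runs out. Whether they can do so without losing safety is part of the open challenge described in [15]. A stiffness limit for causal controllers is known for series elastic actuators [16], where the obstruction is elasticity rather than sampling.

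The first contribution is a set of limits that hold for **every** controller, together with a filter that attains them. The lower bounds allow arbitrary memory, the exact model, the exact past trajectory, any hold device and any finite energy reserve. They use only bounded external forces. Under Assumptions 1 and 2 below, the results for small $T$ are as follows.

| Physical friction | Safe and passive control |
|---|---|
| None | Impossible; the least power leak has order $T^3$ |
| Power law, exponent $\alpha>1$ | Impossible |
| Viscous, $D\succ0$ | Critical margin $\frac{\tau}{2}\rho\,\nu^TD^{-1}\nu$ |
| Power law, $0<\alpha\le1$ | Least margin of order $T^{2-\alpha}$ |

Safety alone needs only a margin $O(T^2)$. For one joint without delay, the viscous margin equals the static deflection of the Colgate–Schenkel spring, so no nonlinear scheme improves on that deflection. With delay, the optimal margin is smaller than the deflection of a passive delayed spring, by a factor that approaches two.

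The second contribution concerns the rolling grasp model of [1]. Here constant squeezing torques supply stiffness without feedback, and might seem to avoid the obstruction. Under Assumption 3, they do not: every zero-order-hold controller that keeps the grasp safe for all time is non-passive.

Several ingredients are borrowed. Probing a robot with spring-like environments goes back to [19], and mirrored disturbances are a standard device in sampled accuracy bounds [20]. The comparison of a spring's leak with the dissipation in one period is from haptics [9], [11]. The filter uses the kinetic-energy barrier of [5], [6]. Its delay compensation is related to predictive walls [17] and wave variables [18].

### Notation

The closed unit ball is $\mathbb B$, and $r_+=\max(r,0)$. Sampling instants are $t_k=kT$, with $q_k=q(t_k)$ and $\Delta_k=q_{k+1}-q_k$. The letters $K,c$ denote positive constants that may change from line to line. They do not depend on $T$, on the layer scale $\ell$ introduced below, or on the motion.

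## II. Passive Safety Filters for Sampled-Data Systems of Relative Degree Two

### A. Problem Formulation

Consider the system

$$M(q)\dot v+C(q,v)v+\psi(v)=u+f,\qquad v=\dot q,\quad q\in\mathbb R^m. \tag{1}$$

The inertia $M$ is smooth and positive definite, and $C$ is its Coriolis matrix, so $\dot M-2C$ is skew-symmetric. The friction is either viscous, $\psi(v)=Dv$ with $D=D^T\succeq0$, or a power law, $\psi(v)=b|v|^{\alpha-1}v$ with $b,\alpha>0$. With $E=\frac12v^TMv$ and $R(v)=v\cdot\psi(v)$,

$$\dot E=(u+f)\cdot v-R(v). \tag{2}$$

**Assumption 1.** The workspace $\Omega$ and the input set $\mathcal U$ are compact. The set $W(q)$ of external forces is compact, convex and continuous in $q$, and it contains $F\mathbb B$ for some $F>0$.

Fix an initial state and an integer $j\ge1$, and put $\tau=jT$. A *controller* applies on $[t_k,t_{k+1})$ any measurable $\mathcal U$-valued signal determined by the trajectory up to time $\max(t_{k-j+1},0)$. Thus $j=1$ means no delay. The input on the *window* $[t_k,t_k+\tau)$ is already fixed at $t_k$.

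**Definition 1.** An *admissible motion* is a closed-loop solution with measurable $f(t)\in W(q(t))$. A controller is *safe* if every admissible motion stays in $\Omega$. It is *passive* if there is a finite $\beta$ such that $\int_0^tf\cdot v\ge-\beta$ for all admissible motions and all $t$.

The input $u$ is the filter's correction. Gravity and a nominal torque may be counted in $f$, provided the total lies in $W(q)$. If the nominal torque can do only bounded work, a safe and passive filter preserves passivity at the external port.

**Assumption 2.** The set $\Omega$ is the closure of a domain with smooth boundary. For some $\mu>0$, $-W(q)+\mu\mathbb B\subset\mathcal U$ for all $q\in\Omega$.

Under Assumption 2, let $d$ be the signed distance to $\partial\Omega$, positive inside. Near the boundary, $\nu=-\nabla d$ is the outward normal. On $\partial\Omega$ put

$$\rho(\bar q)=\max\{r:r\nu(\bar q)\in W(\bar q)\}.$$

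**Definition 2.** Let $\delta$ be a positive function on $\partial\Omega$. Its *layer* is $\{\bar q-r\nu(\bar q):\bar q\in\partial\Omega,\ 0\le r\le\delta(\bar q)\}$. A controller has *margin* $\delta$ if it applies $u=0$ whenever its latest available state is at rest in $\Omega$ outside this layer.

**Problem 1.** Determine when a safe and passive controller exists, and how small its margin can be.

### B. Limits That Hold for Every Controller

Let $\varphi:\mathbb R^m\to\mathbb R$ have a Lipschitz gradient, and suppose that for some $\varepsilon>0$,

$$\nabla\varphi(q)+2\varepsilon\mathbb B\subset W(q),\qquad q\in\Omega. \tag{3}$$

Any force $f=\nabla\varphi(q)+w$ with $|w|\le\varepsilon$ is admissible on a neighborhood of $\Omega$. Under a safe controller, the resulting motion therefore stays in $\Omega$. Define the *gain* of a piece of motion by

$$\mathcal G=\varphi(q_{\rm end})-\varphi(q_{\rm start})-\int f\cdot v. \tag{4}$$

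Since $\varphi$ is bounded on $\Omega$, infinitely many consecutive pieces with $\mathcal G\ge\gamma>0$ contradict passivity.

Fix $\chi\in C^2[0,1]$ with $\chi(0)=\chi'(0)=\chi'(1)=0$ and $\chi(1)=1$. It can be chosen with $\int_0^1\chi'^2$ arbitrarily close to $1$.

**Lemma 1.** *Let Assumption 1 and (3) hold, let the controller be safe, and let $0<\eta\le\min(1,\tau)$. Given an admissible motion up to $t_k$, let $(q^0,v^0)$ continue it over one window under $f=\nabla\varphi(q)$.*

*(a) If $|v^0|>\eta$ somewhere, some admissible continuation over the window has $\mathcal G\ge c\varepsilon\eta^2$.*

*(b) Suppose $|v^0|\le\eta$ throughout. Let $0<s\le\sigma_0\tau^2$, and let $e$ be a unit vector with $\partial_e^2\varphi\ge\Gamma$ on the ball of radius $\eta\tau+s$ about $q_k$. Then some admissible continuation has*

$$\mathcal G\ge\tfrac12\Gamma s^2-\tau\int_0^1R\big(s\chi'(r)e/\tau\big)\,dr-Ks^2\eta^2-K_R\tau\eta. \tag{5}$$

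*The constants $c,K,K_R$ depend only on (1), $\Omega$, $\mathcal U$ and $W$, and $K_R=0$ if $\psi=0$. The constant $\sigma_0>0$ depends also on $\varepsilon$, $\chi$, and upper bounds for $\tau$ and $\tau^2\operatorname{Lip}(\nabla\varphi)$.*

*Proof.* Let $A\ge1$ bound $|\dot v|$ on admissible motions while $|v|\le1$.

(a) The function $\min(|v|,\eta)$ is $A$-Lipschitz in time. Choose a subinterval of length $\eta/(4A)$ containing an instant at which $|v^0|>\eta$. At its left endpoint, $|v^0|\ge3\eta/4$. Apply $w=-\varepsilon v/|v|$ on this subinterval and $w=0$ elsewhere. The speed stays at least $\eta/2$ there, so $\mathcal G=-\int w\cdot v\ge\varepsilon\eta^2/(8A)$.

(b) Put $\xi(t)=s\chi((t-t_k)/\tau)e$ and $q^\pm=q^0\pm\xi$. The input is the same along all three motions. Define $w^\pm$ by substituting $q^\pm$ into (1). Subtracting the equation for $q^0$ and using $|\dot v^0|\le A$ gives

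$$|w^\pm|\le K\big(|\xi|+|\dot\xi|+|\ddot\xi|\big)+|\psi(v^0\pm\dot\xi)-\psi(v^0)|+\operatorname{Lip}(\nabla\varphi)|\xi|.$$

For small $\sigma_0$ this is at most $\varepsilon$, and $|\xi|,|\dot\xi|\le1$. Both motions are then admissible.

By (2), the gain equals the change in $\varphi-E$ plus $\int(u\cdot v-R(v))$. It is zero along $q^0$. Average the gains of $q^\pm$ and subtract that of $q^0$. The four terms contribute as follows.

- The input term cancels exactly, because it is linear in $v$.
- The potential contributes at least $\Gamma s^2/2$.
- The final velocities agree and $M$ is smooth, so the kinetic energy contributes at least $-Ks^2\eta^2$.
- The function $R$ is nonnegative, even and locally Lipschitz, so $R(v^0\pm\dot\xi)-R(v^0)\le R(\dot\xi)+K_R\eta$.

The average gain satisfies (5), so one of the two gains does. ∎

**Theorem 1.** *Let Assumption 1 hold, with any $T$ and $j$.*

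*(i) If $\psi(v)=Dv$ with $D\preceq bI$ and $b>0$, a safe and passive controller exists only if $\Omega$ contains a ball of radius $F\tau/(2b)$.*

*(ii) If $\psi=0$, or $\psi$ is a power law with $\alpha>1$, no controller is both safe and passive.*

*(iii) If $\psi=0$ and $\tau\le1$, every safe controller has an admissible motion with $\int_0^tf\cdot v\le K-c\tau^3t$ for all $t$. The constants do not depend on the controller.*

*Proof.* (i) Suppose a safe controller is given and $\Omega$ contains no such ball. By compactness there are $r<F\tau/(2b)$ and a bounded open set $O\supset\Omega$ with $\operatorname{dist}(q,O^c)<r$ on $\Omega$. Choose $F'<F$ and $\Gamma$ with $F'/r>\Gamma>2b/\tau$. For $y\notin O$ let

$$\varphi_y(q)=\frac{F'}{2r}\,(r-|q-y|)_+^2,$$

smoothed in a ball about $y$ of fixed radius less than $\frac12\operatorname{dist}(\Omega,O^c)$. These functions satisfy (3) with common constants. Put $\Phi=\max_{y\notin O}\varphi_y$ on $\Omega$.

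At the start of each window choose $y\notin O$ nearest to $q_k$, so that $\varphi_y(q_k)=\Phi(q_k)$. Let $e$ point along $q_k-y$. The distance $|q_k-y|$ lies in a fixed compact subinterval of $(0,r)$. Hence $\partial_e^2\varphi_y\ge\Gamma$ on a ball of fixed radius about $q_k$.

The first two terms of (5) sum to at least $s^2(\Gamma/2-(b/\tau)\int\chi'^2)$. Choose $\chi$ to make this positive, then choose $s$ small, and then $\eta$ small. Both cases of Lemma 1 give a gain of at least a fixed $\gamma>0$. Since $\varphi_y\le\Phi$, each window satisfies

$$\int f\cdot v\le\Phi(q_{k+j})-\Phi(q_k)-\gamma.$$

Summing over windows shows that the controller is not passive.

(ii) Take $\varphi=\Gamma|q|^2/2$, with $\Gamma>0$ so small that $|\nabla\varphi|\le F/2$ on $\Omega$. The friction integral in (5) is $o(s^2)$. Choosing $s$ and then $\eta$ small gives a fixed positive gain in every window.

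(iii) Use the same $\varphi$, with $s=\sigma_0\tau^2$ and $\eta$ a small fixed multiple of $\tau$. Since $K_R=0$, both cases give $\mathcal G\ge c\tau^4$. There is one window per time $\tau$, and an unfinished window has gain at least $-2\varepsilon\tau$. ∎

### C. Proposed Filter

Assumptions 1 and 2 hold for the rest of Section II, and $j$ is fixed.

*The wall.* Let $g,\lambda$ be smooth positive functions on $\mathbb R^m$, constant outside a compact set, and let $0<\kappa<1/8$. Choose a smooth $\Psi$ supported in $[-2,1]$, with $0\le\Psi''\le1$ on $[-1,1]$ and $\Psi''=1$ on $[-1,1-\kappa]$. For $0\le z\le1$,

$$(1-\kappa-z)_+\le-\Psi'(z)\le1-z,\qquad \tfrac12(1-\kappa-z)_+^2\le\Psi(z)\le\tfrac12(1-z)^2. \tag{6}$$

For small $\ell>0$ define

$$z=\frac{d}{\ell g},\qquad h=d-\ell g,\qquad V=\ell g\lambda\,\Psi(z),\qquad H=\frac{\lambda}{\ell g}\Psi''(z)\,\nu\nu^T.$$

Thus $V$ is a smooth wall of width $\ell g$ and strength about $\lambda$. Both $V$ and $H$ vanish where $z\ge1$, and $V\ge0$ and $H\succeq0$ on $\Omega$. Differentiation gives

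$$\nabla V=-\lambda\Psi'(z)\nu+O(\ell),\qquad \nabla^2V=H+O(1),\qquad |\nabla H|=O(\ell^{-2}). \tag{7}$$

*Delay compensation.* The latest sample at step $k$ is $(\hat q,\hat v)=(q,v)(t_{k-j+1})$. Samples with negative index equal the initial state. Fix $L\ge j$ and set

$$\zeta_i=1\quad(1\le i<j),\qquad \zeta_i=\Big(1-\frac iL\Big)\big(1-j\mathbf 1_{\{j\mid i\}}\big)\quad(j\le i\le L).$$

With $H_k=H(\hat q)$, define

$$p_k=\nabla V(\hat q)-H_k\sum_{i=j}^L\zeta_i\Delta_{k-i}. \tag{8}$$

This uses only available data. For $j=1$ it is simply $\nabla V(q_k)$.

*Pushes.* A *push* starts at a step with $z(\hat q)\le\kappa$ and ends at the first later step with $z(\hat q)\ge2\kappa$. At its start, let $\bar q\in\partial\Omega$ be nearest to $\hat q$. Store a velocity $v^*$ such that

$$\nu(\bar q)\cdot v^*=-NT,\qquad f\cdot v^*\ge-NT\rho(\bar q)\quad\text{for all }f\in W(\bar q), \tag{9}$$

where $N$ is a large constant. A scaled inward normal to $W(\bar q)$ at the point $\rho\nu$ has these properties. Since $F\mathbb B\subset W$, it satisfies $|v^*|\le NT\rho/F$.

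*The control law.* Let $U(x)$ minimize $u\cdot x$ over $\mathcal U$, and put $a=\mu/8$. The filter holds on $[t_k,t_{k+1})$ the input

$$u_k=\begin{cases}U(\hat v-v^*)&\text{during a push},\\ -p_k&\text{otherwise, if }E(\hat q,\hat v)\le ah_+(\hat q)+\Lambda T^2\quad\text{(spring)},\\ U(\hat v)&\text{otherwise}\quad\text{(brake)}.\end{cases} \tag{10}$$

In particular, $u_k=0$ whenever the sample satisfies the barrier inequality $E\le ah$. The term $\Lambda T^2$ turns the brake off at speeds where the velocity could reverse before the filter reacts.

In sums up to time $t$, the last increment is truncated to $\Delta_k=q(t)-q_k$.

**Lemma 2.** *Suppose $\lambda(1-3\kappa)>\rho$ and $\lambda<\rho+\mu/4$ on $\partial\Omega$. There are $\Lambda,N,K_0,\ell_0$ such that the following hold whenever $K_0T^2\le\ell\le\ell_0$ and $E(0)\le ah(q(0))$.*

*(a) The filter (10) is safe, and its inputs lie in $\mathcal U$.*

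*(b) The speed is at most $KT$ within $2L+1$ periods of any instant at which $z\le1$.*

*(c) Along every admissible motion,*

$$\int_0^tu\cdot v\le\sum_k\big[V(q_k+\Delta_k)-V(q_k)-p_k\cdot\Delta_k\big]. \tag{11}$$

*Proof.* The constants are chosen in the order $\Lambda$, $N$, and finally $K_0,\ell_0$. Write $o(1)$ for quantities made small by the last choice, which also makes $T$ small.

We show by induction over periods that $u\in\mathcal U$, that $z\ge3\kappa/4$, and that

$$E\le2ah_++K_1T^2. \tag{12}$$

In each period the estimates are made up to the first exit from $\{q\in\Omega,\ E\le1+2a\max d\}$, and they show that no exit occurs. Let $A$ bound $|\dot v|$ on this set. Then $|v-\hat v|\le A\tau$ throughout the period.

*Step 1: consequences of (12).* We have $|v|\le K\sqrt{h_++T^2}$. Hence $\sqrt{h_++T^2}$ is $K$-Lipschitz in time, which gives (b). It also follows that $\min(z,1)$ changes by $O(T^2/\ell)=o(1)$ over any time $O(T)$.

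Applying (b) to the past increments in (8) gives

$$p_k=-\lambda\Psi'(z)\nu\big|_{\hat q}+o(1). \tag{13}$$

By (6), $p_k$ lies within $\mu/2$ of $W(\hat q)$, so $-p_k\in\mathcal U$. This uses (12) only at earlier times.

*Step 2: brake and spring periods.* Assumption 2 gives $(U(x)+f)\cdot x\le-\mu|x|$ for every $f\in W(q)$ and $q\in\Omega$. Since these forces are bounded, there is $c_1>0$ such that

$$(U(x)+f)\cdot y\le-\tfrac34\mu|y|\qquad\text{whenever }|y-x|\le c_1|x|. \tag{14}$$

Choose $\Lambda$ so that $E>\Lambda T^2$ implies $|v|\ge A\tau/c_1$. In a brake period, (14) applies with $x=\hat v$ and $y=v$. As $h$ is $2$-Lipschitz,

$$\frac{d}{dt}(E-2ah_+)\le-\tfrac34\mu|v|+4a|v|\le0.$$

Since $p_k$ is within $\mu/2$ of $W(\hat q)$, (14) also gives $(u_k+p_k)\cdot v\le0$.

In a spring period put $\hat h=h_+(\hat q)$. From the sample time to the end of the period, $|v|\le K(\sqrt{\hat h}+T)$. Therefore

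$$E-2ah_+\le-a\hat h+\Lambda T^2+KT\big(\sqrt{\hat h}+T\big)\le K_2T^2.$$

*Step 3: pushes.* Put $x=v-v^*$ and $P=\frac12x^TMx$. Skew-symmetry gives

$$\dot P=x\cdot\big(u+f-\psi(v)-Cv^*\big).$$

While the speed is $o(1)$, we have $|\psi(v)+Cv^*|\le\mu/4$. If $|\hat v-v^*|\ge A\tau/c_1$, then (14) makes $\sqrt P$ decrease at a fixed rate throughout the period. Otherwise $|x|\le A\tau(1+1/c_1)$ throughout the period.

A push that starts at speed $O(T)$ thus keeps speed $O(T)$. After a transient of duration $O(T)$, it satisfies

$$|v-v^*|\le K_3T, \tag{15}$$

where $K_3$ depends neither on $N$ nor on the starting speed. A push that outlasts its transient ends with $E\le K_4T^2$, where $K_4\ge K_2$ is fixed once $N$ is chosen.

By Step 2 and induction, $E-2ah_+\le K_4T^2$ outside pushes. Each push starts with $h_+=0$, by Step 1, and hence with $E\le K_4T^2$. The bound during its transient then determines $K_1$, independently of $K_0$ and $\ell_0$.

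It remains to follow $z$. A push starts at most time $\tau$ after an instant at which $z=\kappa$. So $z=\kappa+o(1)$ until the transient ends, and the push does outlast it. Afterwards, while $q$ is near $\bar q$, (9) and (15) give, for large $N$,

$$\tfrac12NT\le\ell g\,\dot z\le2NT.$$

Thus $z$ reaches $2\kappa$ along a path of length $O(\ell)$, which keeps $q$ near $\bar q$. This takes time at least $c\ell/(NT)$, and $z\le3\kappa$ when the push ends. Outside pushes, $z(\hat q)>\kappa$. Hence $z\ge3\kappa/4$ at all times, which completes the induction and proves (a).

*Step 4: work.* After the transient of a push, (6), (9), (13) and (15) give

$$-f\cdot v\le NT\big(\rho(\bar q)+O(1/N)+o(1)\big),$$
$$p_k\cdot v\le-NT\big(\lambda(\bar q)(1-3\kappa)-O(1/N)-o(1)\big).$$

Also $R(v)=o(1)NT$. By (2), for large $N$,

$$(u_k+p_k)\cdot v\le\dot E-cNT.$$

The transient contributes $O(T^2)$ to $\int(u_k+p_k)\cdot v$, and $E=O(T^2)$ throughout the push. Over a completed push, this integral is therefore at most $KT^2-c\ell\le0$. Over an unfinished push it is at most $KT^2$. That is at most $V(q(t))$, because $z\le3\kappa$ implies $V\ge c\ell$.

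The integrand is nonpositive in brake periods and zero in spring periods. Hence $\int_0^tu\cdot v+\sum_kp_k\cdot\Delta_k\le V(q(t))$. Since $V(q(0))=0$, this is (11). ∎

The next lemma bounds the energy that the sampled wall generates. Call an increment *slow* if $|\Delta_k|\le KT^2$, with $K$ from Lemma 2(b).

**Lemma 3.** *Under the conditions of Lemma 2, with $J=j+j^2/L$,*

$$\int_0^tu\cdot v\le\frac J2\sum_k\Delta_k^TH_k\Delta_k+K\Big(1+\frac{T^2}{\ell^2}\Big)\sum_{\rm slow}|\Delta_k|^2\le\frac K\ell\sum_{\rm slow}|\Delta_k|^2. \tag{16}$$

*Proof.* The $k$th term of (11) and the matrix $H_k$ both vanish unless $z<1$ at one of $\hat q$, $q_k$, $q_k+\Delta_k$. In that case all nearby increments are slow. Expand $\nabla V$ about $\hat q$, using (7) and $q_k-\hat q=\sum_{i=1}^{j-1}\Delta_{k-i}$. The $k$th term equals

$$\Delta_k^TH_k\Big(\tfrac12\Delta_k+\sum_{i=1}^L\zeta_i\Delta_{k-i}\Big)+O\Big(1+\frac{T^2}{\ell^2}\Big)\sum_{i=0}^L|\Delta_{k-i}|^2. \tag{17}$$

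The Appendix provides real numbers $\pi_0,\dots,\pi_L$ with

$$\sum_r\pi_r^2=J-1,\qquad \sum_r\pi_r\pi_{r+i}=-\zeta_i\quad(1\le i\le L). \tag{18}$$

Extend the increments by zero, and continue $H_k$ by its last value. Put $y_k=\sum_r\pi_r\Delta_{k-r}$. Then $\sum_ky_k^TH_ky_k\ge0$.

In each term $\Delta_{k-r}^TH_k\Delta_{k-r'}$ of this sum, replace $H_k$ by $H_{k-\min(r,r')}$. If either matrix is nonzero, both increments are slow and the matrices differ by $O(T^2/\ell^2)$. Reindexing and using (18) gives

$$0\le\sum_k\Delta_k^TH_k\Big((J-1)\Delta_k-2\sum_{i=1}^L\zeta_i\Delta_{k-i}\Big)+K\frac{T^2}{\ell^2}\sum_{\rm slow}|\Delta_k|^2.$$

Adding half of this to the sum of (17) proves the first inequality. The second follows from $|H_k|\le K/\ell$ and $K_0T^2\le\ell\le\ell_0$. ∎

### D. The Least Margin

For the lower bounds, the environment applies $+\nabla V$, with a wall slightly stiffer than friction permits. Lemma 1 yields a gain inside the wall. The next lemma treats the rest of the workspace.

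**Lemma 4.** *Let $\lambda<\rho$ on $\partial\Omega$ and $0<z_0<1$. Choose $\kappa$ so small that $z_0<1-2\kappa$ and*

$$8\kappa^2\max_\Omega(\lambda g)\le(1-\kappa-z_0)^2\min_\Omega(\lambda g).$$

*For small $\ell$, $\varphi=V$ satisfies (3) with $\varepsilon$ independent of $\ell$. Suppose a safe controller has a margin whose layer lies in $\{z<z_0\}$. Then there is $\gamma>0$, possibly depending on $T$ and $\ell$, such that every admissible motion with $z(q_k)>1-2\kappa$ has an admissible continuation over finitely many windows with gain at least $\gamma$.*

*Proof.* The segment from $0$ to $\lambda\nu$ lies in the interior of $W$ at each boundary point. Compactness and (7) give (3).

Fix $T$ and $\ell$, and take $\eta$ small. By Lemma 1(a), it suffices to treat the case $|v^0|\le\eta$. Add to $q^0$ a perturbation $\xi$ with $\xi(t_k)=0$. Let $\dot\xi$ be piecewise linear, equal to $0$ at $t_k$ and to $-v^0$ at $t_{k+1},\dots,t_{k+j}$. The extra force, the displacement and the external work tend uniformly to zero with $\eta$. These $j$ samples are at rest outside the layer, so the input vanishes on the next window.

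Now move straight toward the nearest boundary point, and stop at the first point where $z=z_0$. Use $l$ equal rest-to-rest steps, one per period, where $l$ is a large multiple of $j$. Every sample is at rest outside the layer, so the input remains zero. As $l\to\infty$, the force needed tends to zero and is therefore admissible. Its work equals the dissipation, which is $O(l^{-\alpha})$, with $\alpha=1$ in the viscous case.

By (6) and the choice of $\kappa$, the potential has increased by at least $2\kappa^2\ell\max(\lambda g)$. For small $\eta$ and large $l$, the gain is at least half of this. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\psi(v)=Dv$ with $D\succ0$. Define on $\partial\Omega$*

$$\delta^*=\frac\tau2\,\rho\,\nu^TD^{-1}\nu. \tag{19}$$

*Fix $j$ and $\theta>0$. The following hold for all sufficiently small $T$.*

*(i) If $\theta<1$, no safe and passive controller has margin $\theta\delta^*$, from any initial state.*

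*(ii) If $\theta>1$, the filter (10), suitably tuned, has margin $\theta\delta^*$. From every initial state with $E\le ah$ it is safe, and every admissible motion satisfies*

$$\int_0^tf\cdot v\ge E(t)-E(0).$$

*Proof.* Take $\ell=T$ and write $\delta^*=Tg^*$, where $g^*=\frac j2\rho\,\nu^TD^{-1}\nu$.

(i) Choose $\theta<\theta_1<\theta_2<1$, and choose smooth $g,\lambda$ with $\theta g^*<g<\theta_1g^*$ and $\theta_2\rho<\lambda<\rho$ on $\partial\Omega$. For small $T$, the layer of $\theta\delta^*$ lies in $\{z<z_0\}$ for a fixed $z_0<1$. Given a safe controller with this margin, Lemma 4 supplies a fixed gain whenever $z(q_k)>1-2\kappa$.

If $z(q_k)\le1-2\kappa$, let $e$ be the unit vector along $D^{-1}\nu(q_k)$. Then $(\nu\cdot e)^2=(\nu^TD^{-1}\nu)(e^TDe)$. The ball in Lemma 1(b) has radius $O(T^2)$, so $\Psi''(z)=1$ on it. By (7), we may take

$$\Gamma=(1+c)\frac2\tau\,e^TDe.$$

The first two terms of (5) sum to $(s^2/\tau)\,e^TDe\,(1+c-\int\chi'^2)$. Choose $\chi$ to make this positive, fix $s=\sigma_0\tau^2$, and take $\eta$ small. Lemma 1 again supplies a fixed gain. Every admissible motion can thus be continued with a gain bounded away from zero, so the controller is not passive.

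(ii) Choose $g^*<g<\theta g^*$ on $\partial\Omega$. Choose $\lambda\in(\rho,\rho+\mu/4)$ close to $\rho$, and $L$ large, so that

$$\frac{J\lambda}{2g}\,\nu^TD^{-1}\nu<1\quad\text{on }\partial\Omega.$$

Then choose $\kappa$ as in Lemma 2, which gives safety for small $T$. Outside the layer of $\theta\delta^*$ we have $h>0$, so the filter has the stated margin.

By (16) and the inequality $(\nu\cdot\Delta)^2\le(\nu^TD^{-1}\nu)\,\Delta^TD\Delta$,

$$\int_0^tu\cdot v\le\frac{1-c+KT}{T}\sum_k\Delta_k^TD\Delta_k\le\frac1T\sum_k\Delta_k^TD\Delta_k\le\int_0^tR(v). \tag{20}$$

The last step is Jensen's inequality on each period. The claim now follows from (2). ∎

**Remark 1.** The filter can also be made passive for forces outside $W$. Switch it off permanently if a sample leaves $\Omega$, if (10) leaves $\mathcal U$, or if the measured sum $\sum_i(\Delta_i^TD\Delta_i/T-u_i\cdot\Delta_i)$ becomes negative. By Lemma 2 and (20), admissible forces never trigger this rule. At most $j$ periods with nonzero input follow the last accepted check, and each contributes at least $-\frac T4u^TD^{-1}u$. Hence, for arbitrary $f$,

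$$\int_0^tf\cdot v\ge-E(0)-\tfrac\tau4\max_{u\in\mathcal U}u^TD^{-1}u.$$

**Example 1.** For one joint with friction $b$ and $|f|\le F$, (19) reads $\delta^*=F\tau/(2b)$. A plain delayed spring needs stiffness at most $b/(\tau-T/2)$ to be passive [9], [12]. Its static deflection alone is therefore at least $(2-1/j)\,\delta^*$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $j$. There is a constant $K$ such that the following hold for small $T$. In each case the filter is suitably tuned and starts with $E\le ah$.*

*(i) For a power law with $0<\alpha\le1$, the filter is safe and passive with margin $KT^{2-\alpha}$. No safe and passive controller has margin $T^{2-\alpha}/K$.*

*(ii) For $\psi=0$, the filter is safe with a margin independent of $T$, and $\int_0^tf\cdot v\ge-E(0)-KT^3(t+T)$. The order of the leak in Theorem 1(iii) is therefore optimal.*

*(iii) For every friction law in (1), the filter is safe with margin $KT^2$.*

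*Proof.* Take $g=1$, so that the filter has margin $\ell$. Part (iii) is Lemma 2 with $\ell=K_0T^2$. For (ii) take $\ell=\ell_0$. By (16), each period then contributes at most $KT^4$.

For (i), Jensen's inequality bounds the dissipation in a period below by $b|\Delta_k|^{1+\alpha}/T^\alpha$. A slow increment satisfies $|\Delta_k|^2\le KT^{2-2\alpha}|\Delta_k|^{1+\alpha}$. The dissipation therefore dominates (16) when $\ell$ is a large multiple of $T^{2-\alpha}$.

For the converse, apply Lemma 4 with $\lambda=F/2$, $z_0=3/4$ and $\ell=c_2T^{2-\alpha}$ to a safe controller with margin $\ell/2$. Where $z(q_k)\le1-2\kappa$, use Lemma 1 with $e=\nu(q_k)$, $\Gamma=\lambda/(2\ell)$ and $s=\sigma_0\tau^2$. Since $\tau^2/\ell\to0$, the constant $\sigma_0$ is independent of $c_2$. The first two terms of (5) sum to at least $(c/c_2-K)T^{2+\alpha}$, which is positive for small $c_2$. Taking $\eta$ small, conclude as in Theorem 2(i). ∎

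## III. Passive Grasp Constraint Satisfaction

### A. Hand-Object System

Consider the model of [1] with $n$ fingers, $3\le n\le5$, each having three frictionless joints. Let $Q$ be a smooth region of the configurations in which all contacts are closed and the hand Jacobian $J_h$ is invertible. Its dimension is $2n+6$. The joint positions define a map $q:Q\to\mathbb R^{3n}$.

Let $v\in\mathbb R^6$ be the object twist and $G$ the grasp map. Rolling without slip means $\dot q=B(x)v$, where $B=J_h^{-1}G^T$. Multiplying the hand equation by $B^T$ and adding the object equation eliminates the contact forces:

$$\dot x=\sum_{i=1}^6v_iX_i(x),\qquad M(x)\dot v+C(x,v)v=B(x)^Tu+f. \tag{21}$$

Here $f$ collects the external wrench and the joint disturbances. The kinetic energy satisfies

$$\dot E=u\cdot\dot q+f\cdot v. \tag{22}$$

The admissible forces are $|f|\le F$. The torque lies in a compact set $\mathcal U$, is constant on $[t_k,t_{k+1})$, and may depend on the whole trajectory up to $t_k$. Let $\Omega\subset Q$ be compact; it encodes the joint limits, the fingertip workspaces and any limits on the object pose. A controller is *safe* if, for all admissible forces and all time, the contact forces stay in their friction cones, $x\in\Omega$, and $|v|\le\bar v$ for some fixed $\bar v$. Passivity is as in Definition 1.

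**Assumption 3.** (a) The fields $X_1,\dots,X_6$ are bracket generating on $\Omega$. (b) The map $q$ is a submersion, and from every point of $\Omega$ some path in $Q$ with constant $q$ leaves $\Omega$.

Part (b) is the non-caging condition. If the fingers were frozen and contact friction removed, the object could slide out of the constraint set while keeping its contacts.

**Example 2.** Three Cartesian fingers with spherical tips of distinct radii $r_i$ hold a ball of radius $r_0$. Suppose the contact normals $\nu_i$ are linearly independent, which makes $q$ a submersion. If the ball has angular velocity $\omega$, rolling gives $\dot\nu_i=c_i\,\omega\times\nu_i$, with $c_i=r_0/(r_0+r_i)$.

Brackets of length $l$ rotate the ball and the normals with angular velocities $(\omega,c_1^l\omega,c_2^l\omega,c_3^l\omega)$, for arbitrary $\omega$. The numbers $1,c_1,c_2,c_3$ are distinct and nonzero. By the Vandermonde determinant, these brackets and the translations span $TQ$. Part (b) holds when $\Omega$ excludes some orientation of the ball, since the ball can spin between frozen fingers. A ball with unconstrained orientation is not covered.

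### B. Safety Excludes Passivity

We use the following form of the Chow–Rashevskii theorem [21, Ch. 3]. If the fields are bracket generating at $x$, there is an integer $l$ with this property: for every $\sigma>0$, the points reached from $x$ by at most $l$ flows of the fields $\pm X_i$, each for time at most $\sigma$, contain a neighborhood of $x$.

**Theorem 4.** *Under Assumption 3, for every $T>0$ and $F>0$, no zero-order-hold controller for (21) is both safe and passive.*

*Proof.* We first construct test potentials. Given $x\in\Omega$, take an embedded arc with constant $q$ from $x$ to a point outside $\Omega$. Extend its tangent to a vector field $Y$ with $dq(Y)=0$. In a thin flow box about the arc, choose coordinates $(s,y)$ such that $Y=\partial_s$, $x=(0,0)$, and the part $s\ge1$ misses $\Omega$.

Let $\varphi$ be a product of nonnegative bump functions of $s$ and of $y$, supported in the box and positive at $x$. Choose the first factor to have positive derivative wherever it is positive and $s<1$. Then $Y\varphi>0$ at every point of $\Omega$ where $\varphi>0$.

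By compactness, finitely many such functions $\varphi_r$ satisfy $\Phi=\max_r\varphi_r>0$ on $\Omega$. Scale them so that the forces $f_r=(X_1\varphi_r,\dots,X_6\varphi_r)$ satisfy $|f_r|\le F/2$. Define the compact sets

$$Z_r=\{(x,v,u):x\in\Omega,\ \varphi_r(x)=\Phi(x),\ |v|\le\bar v,\ u\in\mathcal U\}.$$

We claim that each point of $Z_r$ admits a signal $w:[0,T]\to\frac F2\mathbb B$ such that the solution of (21) under $f=f_r+w$ either leaves $\Omega$ or has $\int_0^Tw\cdot v<0$.

Suppose the solution with $w=0$ stays in $\Omega$, and let $v^0$ be its velocity. If $v^0\not\equiv0$, take $w=-\sigma v^0$. Its work is $-\sigma\int|v^0|^2+o(\sigma)$, which is negative for small $\sigma>0$.

If $v^0\equiv0$, then $B^Tu+f_r=0$ at $x$. The function $\Theta=u\cdot q+\varphi_r$ has $Y\Theta=Y\varphi_r>0$ at $x$, whatever the torque $u$. By the Chow–Rashevskii theorem, at most $l$ arbitrarily short flow arcs lead from $x$ to a point $x'$ with $\Theta(x')>\Theta(x)$. Traverse each arc from rest to rest in time $T/l$. The force $w$ required by (21) tends uniformly to zero as the arcs shrink. By (22), its work is $\Theta(x)-\Theta(x')<0$. This proves the claim.

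For a fixed signal $w$, each alternative persists under small changes of $(x,v,u)$. Finite subcovers of the sets $Z_r$ give a $\gamma>0$ for which the second alternative can be strengthened to $\int w\cdot v\le-\gamma$.

Under a safe controller the contacts never slip, and the first alternative never occurs. In each period choose $r$ with $\varphi_r(x_k)=\Phi(x_k)$ and apply the corresponding force. Then

$$\int_{t_k}^{t_{k+1}}f\cdot v\le\Phi(x_{k+1})-\Phi(x_k)-\gamma.$$

Summing over $k$ contradicts passivity. ∎

**Remark 2.** For grasps satisfying Assumption 3, this answers the passivity question of [1] on an infinite horizon. No choice of barrier functions, robustness margins or nominal controller makes the sampled grasp filter both safe and passive in that model.

## IV. Conclusion

For the sampled systems studied here, safety and passivity can coexist for all time only with the help of physical friction. With viscous friction, a smooth boundary and sufficient actuation, the critical margin is $\frac\tau2\rho\,\nu^TD^{-1}\nu$. A zero-order-hold filter attains it asymptotically, and no controller with the same reaction time shrinks it by a uniform factor.

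The filter assumes exact state samples and has not been tested experimentally. Coulomb friction, sharp margins at corners of the workspace, and rolling grasps with joint friction are not treated.

## Appendix

This appendix proves (18). Let

$$\mathcal F(\omega)=1+2\sum_{i=1}^L\Big(1-\frac iL\Big)\cos i\omega$$

be the Fejér kernel, which is nonnegative. Since $\sum_{r=1}^{j-1}\cos i(\omega+2\pi r/j)=(j\mathbf 1_{\{j\mid i\}}-1)\cos i\omega$, the definition of $\zeta_i$ gives

$$1+2\sum_{i=1}^L\zeta_i\cos i\omega=j-\sum_{r=1}^{j-1}\mathcal F\Big(\omega+\frac{2\pi r}{j}\Big)+2\sum_{i=1}^{j-1}\frac iL\cos i\omega\le J.$$

By the Fejér–Riesz theorem, a nonnegative cosine polynomial of degree at most $L$ is the squared modulus, on the unit circle, of a real polynomial of degree at most $L$. Apply this to $J-1-2\sum_i\zeta_i\cos i\omega$, and let $\pi_0,\dots,\pi_L$ be the coefficients of that polynomial. Comparing Fourier coefficients gives (18).
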